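\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{MOCICE-BCubed F$_1$: Sharp Limits of the Perfect Match Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The biclustering evaluation measure MOCICE-BCubed F$_1$ satisfies the Perfect match condition: a score of $1$ certifies that all $t$ classes of the gold standard have been found. We determine what a score of $1-\varepsilon$ certifies. Suppose that the classes have equal areas, well separated object sets and well separated feature sets. Then the number of classes that must have been found, even approximately, is $\Theta(\min\{\varepsilon^{-1/3},\log^2t\})$. If the areas may differ by a factor of four, it drops to $\Theta(\min\{1+(\varepsilon t)^{-1/2},\log^2t\})$. For traditional clusterings, $\log t$ replaces $\log^2t$. For a fixed gold standard and scores tending to $1$ under scaling, we also find the optimal constants. The guarantee is $\log_2(t+1)$ classes in general, and $(\frac12-o(1))\log_2^2t$ when no two classes share their object set or their feature set. Simplex codes and Kerdock codes, respectively, attain these bounds.
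\end{abstract}

\section{Introduction}
\label{sec:intro}

A biclustering algorithm outputs groups of objects, each one paired with a set of features. External validation scores this output, the \emph{candidate}, against a \emph{gold standard}, whose biclusters are called \emph{classes}. Evaluation measures are in turn judged by meta-evaluation conditions. One of these, \emph{Perfect match}, asks that the optimum score be reserved for the gold standard itself.

Perfect match is not automatic when clusters overlap. The extended BCubed measure of Amig\'o et al.\ \cite{Amigo} only counts how often two objects occur together, and different clusterings may have the same counts. Rosales-M\'endez and Ram\'irez-Cruz \cite{cice} repaired this with a factor that compares every cluster with its most similar class. In \cite{mocice} they applied the repaired measure to \emph{micro-objects}, that is, to object--feature pairs, and obtained the biclustering measure MOCICE-BCubed F$_1$.

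An algorithm will seldom score exactly $1$, so one would like to strengthen Perfect match to say that a score close to $1$ forces most classes to be approximately found. In this paper we determine how much of this is true. Table~\ref{tab:main} gives the answer for well separated classes. Every entry is a lower bound for all admissible instances, matched by an example.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
Areas of & Classes separated as & Classes separated in both\\
the classes & sets of micro-objects & objects and features\\
\hline
equal & $\min\{\varepsilon^{-1/3},\log t\}$ & $\min\{\varepsilon^{-1/3},\log^2t\}$\\
\hline
ratio at most $4$ & $\min\{1+(\varepsilon t)^{-1/2},\log t\}$ & $\min\{1+(\varepsilon t)^{-1/2},\log^2t\}$\\
\hline
arbitrary & $1$ & $1$\\
\hline
\end{tabular}
\caption{Order of the number of classes, out of $t$, whose approximate recovery is certified by a score of at least $1-\varepsilon$, for small $\varepsilon>0$.}
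\label{tab:main}
\end{table}

Thus the guarantee falls from $t$ classes at $\varepsilon=0$ to $O(\log^2t)$ classes at every $\varepsilon>0$, even for classes of equal area. The table also shows a benefit of working with micro-objects: when the classes differ in both spaces, the logarithm is squared.

Section~\ref{sec:background} recalls the measure, formalizes the question and reviews related results. Section~\ref{sec:results} proves the lower bounds, builds the matching examples, and then finds the optimal constants for a fixed gold standard. Section~\ref{sec:conclusion} discusses the consequences and what remains open.

\section{Background and previous work}
\label{sec:background}

Let $O$ be a finite set of objects and $F$ a finite set of features. Following the micro-objects transformation of Patrikainen and Meil\u{a} \cite{PM}, we identify a bicluster with a non-empty rectangle $G=\bar G\times\mathring G\subseteq O\times F$. Its \emph{area} is $|G|$, and its indicator vector is $\one_G\in\mathbb{R}^{O\times F}$. A biclustering is a non-empty set of biclusters. Traditional clusterings correspond to the case of a single feature. We write $J(G,C)=|G\cap C|/|G\cup C|$ for Jaccard's coefficient.

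Fix a candidate $\cG$ and a gold standard $\cC$. For micro-objects $x,y$, possibly equal, let $\cG(x,y)$ and $\cC(x,y)$ consist of the members of $\cG$ and $\cC$ that contain both. Put $g=g(x,y)=|\cG(x,y)|$ and $c=c(x,y)=|\cC(x,y)|$. If $g,c>0$, the Cluster Identity Index $\Phi$ and the pair scores are
$$\Phi=\frac1g\sum_{G\in\cG(x,y)}\ \max_{C\in\cC(x,y)}J(G,C),\qquad
\varsigma=\frac{\min(g,c)}{g}\,\Phi,\qquad \tau=\frac{\min(g,c)}{c}\,\Phi .$$
Otherwise all three are $0$. Let $U_\cG$ be the union of the members of $\cG$, let $E_\cG(x)=\{y:g(x,y)>0\}$, and define $U_\cC$ and $E_\cC(x)$ likewise. MOCICE-BCubed Precision and Recall \cite{mocice} are
\begin{equation}\label{eq:PR}
P=\sum_{x\in U_\cG}\sum_{y\in E_\cG(x)}\frac{\varsigma(x,y)}{|U_\cG|\,|E_\cG(x)|},\qquad
R=\sum_{x\in U_\cC}\sum_{y\in E_\cC(x)}\frac{\tau(x,y)}{|U_\cC|\,|E_\cC(x)|},
\end{equation}
and $F_1(\cG,\cC)$ is their harmonic mean. Of the ten conditions considered in \cite{mocice}, two concern us.

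\begin{enumerate}
\item[A.5-] \textit{Perfect match}: $F_1(\cG,\cC)=1$ holds exactly when $\cG=\cC$.
\item[B.3-] \textit{Scale invariance}: replacing every object and every feature by $k$ copies does not change the score. We denote the scaled versions of $C$ and $\cC$ by $C^{(k)}$ and $\cC^{(k)}$.
\end{enumerate}

A small example shows why A.5 is fragile. Let $\cC$ consist of the seven non-empty subsets of $\{1,2,3\}$, and list each of $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ twice. In both families, every object occurs four times and every two objects occur together twice. Every listed set is a class, so the list scores $1$. It is not a valid candidate, because it has repetitions. However, after scaling, the copies can be made distinct by deleting one object from each. The score then tends to $1$, while four classes are missed.

To quantify this, we say that $\cG$ \emph{$\theta$-recovers} a class $C$ if $J(G,C)\ge\theta$ for some $G\in\cG$. If no class is $\theta$-recovered, then $\Phi<\theta$ everywhere, and so $F_1<\theta$. Hence
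\begin{equation}\label{eq:one}
F_1\ge\theta\quad\Longrightarrow\quad\text{at least one class is $\theta$-recovered.}
\end{equation}
Nothing more holds for arbitrary areas. Indeed, given one huge class and $t-1$ tiny ones, on disjoint objects and features, the huge class alone scores almost $1$. We therefore call $\cC$ \emph{$\beta$-balanced} if its areas differ by a factor of at most $\beta$.

We also exclude gold standards whose classes are nearly equal. Call two sets $X,Y$ \emph{$\delta$-apart} if $|X\cap Y|\le(1-\delta)\sqrt{|X||Y|}$. We say that $\cC$ is \emph{$(\delta,1)$-separated} if its classes are pairwise $\delta$-apart as sets of micro-objects. It is \emph{$(\delta,2)$-separated} if, for every two classes, the object sets are $\delta$-apart and so are the feature sets.

To our knowledge, the only earlier result on what this measure certifies is A.5 itself \cite{cice,mocice}. For partitions, Meil\u{a} \cite{Meila} proved local equivalences between the misclassification error and other distances, including a pair-counting one. For overlapping clusterings, DeWolfe, Pra{\l}at and Th\'eberge \cite{DPT} study the opposite implication, bounding the effect of moving one object on their best-match score. G\"unnemann et al.\ \cite{Gunnemann} and Horta and Campello \cite{HC} give qualitative requirements for biclustering measures, among them a penalty for redundant biclusters. Such redundancy does arise in the output of enumerative algorithms \cite{OVZ}.

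The measure E4SC of \cite{Gunnemann}, which fails the Rag Bag condition \cite{mocice}, provides a useful comparison. One of the two terms in its harmonic mean is the average, over the classes, of their best match. By Markov's inequality, an E4SC score of $1-\varepsilon$ therefore certifies $(1-O(\varepsilon))t$ classes, for any fixed $\theta<1$.

Several of our tools are classical. Replacing a large family of sets by a small one with the same low-order counts is the idea behind orthogonal arrays \cite{HSS} and limited independence \cite{ABI}, and rank arguments for their size go back to Rao's bound. Bounding rank through the trace and the Frobenius norm is also standard \cite{Alon}. The exponential reweighting in Lemma~\ref{lem:dimension} is the usual mean-field device. Related reweightings appear in \cite{Eldan} and, for rank-one matrices in a subspace, in \cite{BKS}.

Finally, we need three families of binary codes \cite{MS,HSS}. A code has \emph{strength} $e$ if, on every set of at most $e$ coordinates, all patterns occur equally often.

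\begin{enumerate}[{C}.1-]
\item For $n=2^j\ge4$, the \emph{Hadamard code} consists of the $n$ words $(u\cdot z)_{z\in\mathbb{F}_2^j}$, where $u\in\mathbb{F}_2^j$. It is linear and has distance $n/2$. On coordinates whose labels $z$ are linearly independent, all patterns occur equally often. Deleting the coordinate $z=0$ gives the \emph{simplex code}, of strength $2$.
\item For $n=2^j\ge64$, the \emph{dual of the double-error-correcting BCH code} is linear and has length $n-1$, $n^2$ words, strength $4$ and distance at least $n/2-\sqrt n\ge n/3$.
\item For $n=4^j\ge16$, the \emph{Kerdock code} has length $n$, $n^2$ words and strength $5$. Keeping the words that start with $0$, and deleting that coordinate, gives a code of length $n-1$ with $n^2/2$ words and strength $4$.
\end{enumerate}

\section{Our results}
\label{sec:results}

The lower bounds have two parts. First, a high score forces the classes to lie, on average, near the linear span of the recovered classes. Second, few separated rectangles can lie near a subspace of small dimension. We begin with the first part. Norms of vectors are Euclidean.

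\begin{lemma}\label{lem:span}
Let $\cC$ be a $\beta$-balanced gold standard with $t$ classes and largest area $s$. Let $0<\alpha\le1$, $\gamma=\alpha/(16\beta^2)$, $0<\eta\le\gamma^2$ and $0<\varepsilon\le\eta/4$. Suppose that $F_1(\cG,\cC)\ge1-\varepsilon$ and that $\cG$ $(1-\eta)$-recovers exactly $r$ classes. Let $\Pi$ be the orthogonal projection onto the span of their indicator vectors. If
\begin{equation}\label{eq:far}
\sum_{C\in\cC}\|\one_C-\Pi\one_C\|^2\ge\alpha st,
\end{equation}
then $\varepsilon r^2t\ge\gamma\eta^2/128$. If, in addition, $\beta=1$, then $\varepsilon r^3\ge\gamma\eta^2/128$.
\end{lemma}

\begin{proof}
We first bound the normalizing factors in Eq.~\ref{eq:PR}. Since $P,R\le1$, both are at least $F_1/(2-F_1)\ge1-2\varepsilon$. Let $W$ be the union of the $r$ recovered classes. The maximum in $\Phi(x,y)$ only involves classes containing $x$, so $\Phi(x,y)\le1-\eta$ whenever $x\notin W$. For $U=U_\cG$ and for $U=U_\cC$, this gives $\eta|U\setminus W|\le2\varepsilon|U|$. Hence
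\begin{equation}\label{eq:U}
|U_\cG|,\ |U_\cC|\le2|W|\le2rs .
\end{equation}
In particular, $r\ge1$.

Define the loss of a pair as $\ell=1-\Phi\min(g,c)/\max(g,c)$, with $\ell=0$ if $g=c=0$. It equals $1-\varsigma$ when $g\ge c$ and $g>0$, and it equals $1-\tau$ when $c>g$. By Eq.~\ref{eq:U}, every weight in Eq.~\ref{eq:PR} is at least $(2rs)^{-2}$, so
$$\sum_{x,y}\ell(x,y)\le(2rs)^2\big((1-P)+(1-R)\big)\le16\varepsilon r^2s^2 .$$

Call $G\in\cG$ \emph{good} if $J(G,A)\ge1-\eta$ for some class $A$. Let $t'$ be the number of good biclusters, let $T=t+t'$, and let $g'(x,y)$ count the good biclusters that contain $x$ and $y$. We claim that $|g'-c|\le4\ell T/\eta$ at every pair. This is clear if $g=c=0$ or $\ell>1/2$. Otherwise $g,c>0$ and $\max(g,c)\le2c\le2T$, while
$$\ell\ge\frac{|g-c|}{\max(g,c)}\qquad\text{and}\qquad\ell\ge1-\Phi\ge\eta\,\frac{g-g'}{g}.$$
Thus $|g'-c|\le(1+1/\eta)\,\ell\max(g,c)\le4\ell T/\eta$. Summing over all pairs,
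\begin{equation}\label{eq:L1}
\sum_{x,y}|g'(x,y)-c(x,y)|\le64\,\varepsilon r^2s^2T/\eta .
\end{equation}

Next we test $g'-c$ against a bounded kernel. Let $\Lambda$ be the matrix of an orthogonal projection of rank at most $B$, where $B\ge1$. Let
$$Z=\{x:\Lambda(x,x)>B/(\eta s)\}.$$
The trace of $\Lambda$ is at most $B$, so $|Z|\le\eta s$. As $\Lambda$ is positive semidefinite, $|\Lambda(x,y)|\le B/(\eta s)$ for $x,y\notin Z$. For a set $X$ of micro-objects, put
$$\psi(X)=\|\Lambda\one_{X\setminus Z}\|^2=\sum_{x,y\in X\setminus Z}\Lambda(x,y).$$
Any function $h(X)=\pm(\psi(X)-a|X|^2/s)$ with $0\le a\le1$ has the form $\sum_{x,y\in X}H(x,y)$, where $|H|\le2B/(\eta s)$. By Eq.~\ref{eq:L1},
$$\sum_{G\text{ good}}h(G)-\sum_{C\in\cC}h(C)=\sum_{x,y}H\cdot(g'-c)\le128\,B\varepsilon r^2sT/\eta^2 .$$
Consequently, $\varepsilon r^2B\ge\gamma\eta^2/128$ follows once we have
\begin{equation}\label{eq:goal}
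h(G)\ge\gamma s\ \text{ for every good }G,\qquad\text{and}\qquad\sum_{C\in\cC}h(C)\le-\gamma st .
\end{equation}

Two estimates will serve to check this. For a class $C$, the vectors $\Lambda\one_C$ and $\Lambda\one_{C\setminus Z}$ have norm at most $\sqrt s$ and are at distance at most $\sqrt{\eta s}$, so
\begin{equation}\label{eq:class}
\big|\psi(C)-\|\Lambda\one_C\|^2\big|\le2\gamma s .
\end{equation}
If $J(G,A)\ge1-\eta$ for a class $A$, then $|G\triangle A|\le\eta|G\cup A|\le2\eta s$, so
\begin{equation}\label{eq:good}
\|\one_{G\setminus Z}-\one_A\|^2\le3\eta s,\qquad\frac{s}{2\beta}\le|G|\le(1+2\eta)s .
\end{equation}

For the first assertion, take $B=t$. Let $\Lambda$ project onto the orthogonal complement of the range of $\Pi$ within the span of all classes, and let
$$h(X)=\frac{\alpha|X|^2}{2s}-\psi(X).$$
For every class we have $\Lambda\one_C=\one_C-\Pi\one_C$, which vanishes if $C$ is recovered. For good $G$, Eq.~\ref{eq:good} therefore gives $h(G)\ge(2\gamma-3\eta)s\ge\gamma s$. Eqs.~\ref{eq:far} and~\ref{eq:class} give $\sum_Ch(C)\le(-\alpha/2+2\gamma)st\le-\gamma st$. So Eq.~\ref{eq:goal} holds.

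For the second assertion, all areas equal $s$ and $\alpha=16\gamma$. Take $B=r$, $\Lambda=\Pi$ and
$$h(X)=\psi(X)-(1-8\gamma)\frac{|X|^2}{s}.$$
For good $G$, Eq.~\ref{eq:good} gives $\psi(G)\ge(1-\sqrt{3\eta})^2s\ge(1-4\gamma)s$ and $|G|^2\le(1+\gamma)s^2$. Hence $h(G)\ge3\gamma s$. By Eq.~\ref{eq:far}, $\sum_C\|\Pi\one_C\|^2\le(1-16\gamma)st$, so Eq.~\ref{eq:class} gives $\sum_Ch(C)\le-6\gamma st$. Again Eq.~\ref{eq:goal} holds.
\end{proof}

The second part uses the product structure of biclusters. It is the source of the squared logarithm.

\begin{lemma}\label{lem:dimension}
Let $d\in\{1,2\}$, $0<\delta<1$, $\kappa=\frac12(\delta/2)^d$ and $n\ge16$. For each $l\in\{1,\ldots,d\}$, let $a_1^l,\ldots,a_n^l$ be unit vectors with $|\langle a_i^l,a_j^l\rangle|\le1-\delta$ for $i\ne j$. If every tensor $\bigotimes_la_i^l$ is at squared distance at most $\kappa$ from a subspace $V$, then
$$\dim V\ge\frac{\kappa^2}{4}\left(\frac{\ln n}{32}\right)^d .$$
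\end{lemma}

\begin{proof}
We reweight the indices so that the vectors fluctuate little in every direction. Let $v_i$ be the concatenation of $a_i^1,\ldots,a_i^d$, and let $\lambda=(\ln n)/8$. The function
$$\Psi(z)=\ln\sum_ie^{\lambda\langle z,v_i\rangle}-\frac\lambda2\|z\|^2$$
tends to $-\infty$ as $\|z\|\to\infty$, so it has a maximizer $m=(m^1,\ldots,m^d)$. Let $\mu$ be the probability distribution with $\mu_i$ proportional to $e^{\lambda\langle m,v_i\rangle}$. Stationarity gives $m=\mathbb{E}_\mu v_i$. Hence $|\langle m,v_i\rangle|\le2$, and $\mu_i\le e^{4\lambda}/n=n^{-1/2}\le1/4$.

For every vector $w$, the inequality $\Psi(m+w/\lambda)\le\Psi(m)$ reads
$$\mathbb{E}_\mu\,e^{\langle w,v_i-m\rangle}\le e^{\|w\|^2/(2\lambda)} .$$
If $\|w\|\le1$, Chernoff's bound gives $\Pr_\mu(|\langle w,v_i-m\rangle|\ge b)\le2e^{-\lambda b^2/2}$ for $b>0$. Integrating this tail, for either value of $d$,
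\begin{equation}\label{eq:moment}
\mathbb{E}_\mu\langle w,v_i-m\rangle^{2d}\le(4/\lambda)^d .
\end{equation}

Let $\pi_l$ be the orthogonal projection onto $(m^l)^\perp$. Put $u_i^l=\pi_la_i^l$, $y_i=\bigotimes_lu_i^l$ and $S=\mathbb{E}_\mu\,y_iy_i^{\mathsf T}$. We have $\|u_j^l\|\le1$ and $\langle u_j^l,u_i^l\rangle=\langle u_j^l,a_i^l-m^l\rangle$. For independent $i,j$ drawn from $\mu$, Eq.~\ref{eq:moment} (with the Cauchy--Schwarz inequality if $d=2$) bounds the Frobenius norm of $S$:
$$\|S\|_{\mathrm F}^2=\mathbb{E}\prod_l\langle u_j^l,u_i^l\rangle^2\le(4/\lambda)^d .$$

For each $l$, at most one index satisfies $\|u_i^l\|^2<\delta/2$, since two such indices would give $|\langle a_i^l,a_j^l\rangle|>(1-\delta/2)-\delta/2$. Hence $\|y_i\|^2\ge2\kappa$ with probability at least $1/2$. Let $\Pi'$ be the orthogonal projection onto the image of $V$ under $\bigotimes_l\pi_l$. The latter map is a contraction, so $\|y_i-\Pi'y_i\|^2\le\kappa$ for every $i$. Therefore
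$$\frac\kappa2\le\mathbb{E}_\mu\|\Pi'y_i\|^2=\operatorname{tr}(\Pi'S)\le\sqrt{\dim V}\,\|S\|_{\mathrm F}\le\sqrt{\dim V}\,(4/\lambda)^{d/2},$$
which is the required bound.
\end{proof}

We can now prove the lower bounds of Table~\ref{tab:main}. Write
$$N_{d,\beta}(t,\varepsilon)=
\begin{cases}
\min\{\varepsilon^{-1/3},\ (\ln t)^d\}&\text{if }\beta=1,\\
\min\{1+(\varepsilon t)^{-1/2},\ (\ln t)^d\}&\text{if }\beta>1.
\end{cases}$$

\begin{theorem}\label{th:lower}
Let $d\in\{1,2\}$, $\delta,\theta\in(0,1)$ and $\beta\ge1$. Let $\cC$ be a $\beta$-balanced, $(\delta,d)$-separated gold standard with $t\ge32$ classes, and let $0<\varepsilon\le1-\theta$. Every candidate with $F_1\ge1-\varepsilon$ $\theta$-recovers $\Omega(N_{d,\beta}(t,\varepsilon))$ classes. The implied constant depends only on $\delta$, $\theta$ and $\beta$.
\end{theorem}

\begin{proof}
Take $\kappa$ as in Lemma~\ref{lem:dimension}, and let $\alpha=\kappa/(2\beta)$, $\gamma=\alpha/(16\beta^2)$ and $\eta=\min\{\gamma^2,1-\theta\}$. At least one class is $\theta$-recovered, by Eq.~\ref{eq:one}. This suffices if $\varepsilon>\eta/4$, because $N_{d,\beta}$ is then bounded by a constant.

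Otherwise, let $s$, $r$ and $\Pi$ be as in Lemma~\ref{lem:span}. At least $r$ classes are $\theta$-recovered. Suppose that at least half of the classes satisfy $\|\one_C-\Pi\one_C\|^2\le\kappa|C|$. We apply Lemma~\ref{lem:dimension} to these classes, with $V$ the range of $\Pi$. For $d=1$ we use the vectors $\one_C/\sqrt{|C|}$, and for $d=2$ we use the two factors of
$$\frac{\one_C}{\sqrt{|C|}}=\frac{\one_{\bar C}}{\sqrt{|\bar C|}}\otimes\frac{\one_{\mathring C}}{\sqrt{|\mathring C|}} .$$
This gives $r=\Omega((\ln t)^d)$. In the remaining case, the sum in Eq.~\ref{eq:far} is at least $(t/2)\kappa s/\beta=\alpha st$. Lemma~\ref{lem:span} then gives $r=\Omega((\varepsilon t)^{-1/2})$, and $r=\Omega(\varepsilon^{-1/3})$ if $\beta=1$.
\end{proof}

We turn to the examples. It is convenient to build them first as \emph{multisets of classes} $\cM$, with $F_1(\cM,\cC)$ computed by counting members with multiplicity. For such a multiset, $\Phi=1$ wherever $g>0$. In particular, $\varsigma=\tau=1$ wherever $g=c>0$. The next lemma converts a multiset into valid candidates.

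\begin{lemma}\label{lem:copies}
Let $\cM=(A_1,\ldots,A_b)$ be a multiset of classes of $\cC$. For $k>b$ there are candidates $\cG_k=\{G_{k,1},\ldots,G_{k,b}\}$, with pairwise distinct members, such that $J(G_{k,i},C^{(k)})\to J(A_i,C)$ for all $i$ and all $C\in\cC$, and $F_1(\cG_k,\cC^{(k)})\to F_1(\cM,\cC)$.
\end{lemma}

\begin{proof}
Obtain $G_{k,i}$ from $A_i^{(k)}$ by deleting the $i$-th copy of one object of $A_i$. Both $A_i$ and $i$ can be read from $G_{k,i}$, so these biclusters are distinct. Before the deletions the score is $F_1(\cM,\cC)$, since each pair has become $k^4$ pairs with the same scores and $k^{-4}$ times the weight.

Only $O(k)$ micro-objects involve a deleted object, whereas all areas and all sets $U$ and $E(x)$ had size at least $k^2$. So the Jaccard coefficients change by $O(1/k)$. The pairs that meet these micro-objects have total weight $O(1/k)$, both before and after the deletions. On the other pairs, $g$ and $c$ are unchanged, $\Phi$ changes by $O(1/k)$, and the weights change by a factor $1+O(1/k)$.
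\end{proof}

To treat both values of $d$ at once, let $X^2=X\times X$, and let $X^1$ be the product of $X$ with a single fixed feature. For a binary word $w$ of length $D$, define
$$Q=\{1,\ldots,D\}\times\{0,1\},\qquad X_w=\{(i,w_i):1\le i\le D\}\subseteq Q .$$
Then $|X_w|=D$, and $|X_w\cap X_{w'}|$ is the number of coordinates where $w$ and $w'$ agree. For $x,y\in Q^d$, the condition $x,y\in X_w^d$ prescribes the bits of $w$ at $2d$ coordinates, not necessarily distinct.

The following device reduces the weight of the errors made inside $Q^d$. Suppose that $D$ is even, and split $Q$ into parts $Q_1,\ldots,Q_4$ of size $D/2$. A \emph{petal} is a bicluster $(Q_a\cup Y)^1$ if $d=1$, and $(Q_a\cup Y)\times(Q_b\cup Y)$ if $d=2$. Here $Y$ consists of $D/2$ new elements, used by no other petal.

\begin{lemma}\label{lem:petals}
Let $\cC$ be a gold standard inside $Q^d$ and let $\cM$ be a multiset of its classes. Suppose that $g=c$ on all but a fraction $\xi$ of the pairs in $Q^d\times Q^d$. Add to both families the same $4^dp$ petals, $p$ for each choice of parts. The resulting score is at least $1-256\,\xi/p^2$.
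\end{lemma}

\begin{proof}
The petals do not change $g-c$. So only the pairs with $g\ne c$ can lose score. There are at most $\xi(2D)^{2d}$ of them, and they lie in $Q^d\times Q^d$. Every $x\in Q^d$ belongs to $p$ petals, whose sets $Y^d$ are disjoint. Hence $E_\cG(x)$, $E_\cC(x)$, $U_\cG$ and $U_\cC$ all have size at least $p(D/2)^d$. By Eq.~\ref{eq:PR}, both $1-P$ and $1-R$ are at most $16^d\xi/p^2$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $d\in\{1,2\}$ and $\beta\in\{1,4\}$. For all sufficiently large $t$ and all $0<\varepsilon<1$, there are a $\beta$-balanced, $(\frac14,d)$-separated gold standard with between $t$ and $3t$ classes, and a set of $O(N_{d,\beta}(t,\varepsilon))$ of its classes, with the following property. For every $\theta>1/2$, some scaling of the gold standard has a candidate with $F_1\ge1-\varepsilon$ that $\theta$-recovers no class outside this set. The implied constant is absolute. For $d=1$, all biclusters have the same feature set.
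\end{theorem}

\begin{proof}
By Lemma~\ref{lem:copies}, it suffices to build a suitable gold standard in which distinct classes have $J\le1/2$, together with a multiset $\cM$ that uses $O(N_{d,\beta})$ distinct classes and scores more than $1-\varepsilon$.

Let $\cL$ be a linear code of length $D>18\ln(2t)$ and distance at least $D/3$, with $|\cL|\le t$. Put $M=\lceil t/|\cL|\rceil$. There is a union $\cK$ of $M$ cosets of $\cL$, including $\cL$ itself, that also has distance at least $D/3$. This is the Gilbert--Varshamov argument. By Hoeffding's inequality, a random word is within distance $D/3$ of a given word with probability at most $e^{-D/18}<1/(2t)$. So, while fewer than $2t$ words have been chosen, some word is far from all of them. By linearity its whole coset is far from them, and can be added.

Let $\cC(\cL)=\{X_w^d:w\in\cK\}$, and let $\cM(\cL)$ contain $M$ copies of $X_w^d$ for each $w\in\cL$. The gold standard $\cC(\cL)$ has between $t$ and $2t$ classes, all of area $D^d$. Distinct sets $X_w$ share at most $2D/3$ elements, which gives the separation and $J\le1/2$. These properties persist if petals are added, because a petal has area $D^d$ and half of each set $Q_a\cup Y$ is private.

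\emph{The bound $(\ln t)^d$.} Let $n$ be the least power of two with $n-1>18\ln(2t)$. Let $\cL$ be the simplex code if $d=1$, and the code in C.2 if $d=2$, in both cases of length $n-1$. Every coset of $\cL$ has strength $2d$. Hence, for any $x,y$, every coset contains the same number of words with $x,y\in X_w^d$. Thus $g=c$ everywhere, and $\cM(\cL)$ scores $1$ with $n^d=O((\ln t)^d)$ distinct classes. This settles the theorem whenever $N_{d,\beta}=(\ln t)^d$.

\emph{The bound $\varepsilon^{-1/3}$, for $\beta=1$.} We may assume that $\varepsilon^{-1/3}\le(\ln t)^d$. Let $n$ be the least power of two with $n\ge16\varepsilon^{-1/3}$. Let $\cL$ be the Hadamard code with $n$ words, with all coordinates repeated equally often so that $D>18\ln(2t)$. For a uniformly random pair $x,y\in Q^d$, the labels of its $2d$ coordinates are independent and uniform. They are linearly dependent with probability at most $(4^d-1)/n\le15/n$. When they are independent, every coset contributes $n/4^d$ to the count, so $g=c$.

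Apply Lemma~\ref{lem:petals} to $\cC(\cL)$ and $\cM(\cL)$, with $p=n$. The score is at least $1-3840/n^3>1-\varepsilon$, and at most $17n$ distinct classes are used. For large $t$, there are at most $3t$ classes in all.

\emph{The bound $1+(\varepsilon t)^{-1/2}$, for $\beta=4$.} We may assume that $(\varepsilon t)^{-1/2}\le(\ln t)^d$. Let $n$ be a power of two with $t\le n<2t$. Take as classes $Q^d$ and the sets $X_w^d$, where $w$ ranges over the Hadamard code with $n$ words. Let $\cM$ consist of $1+n/4^d$ copies of $Q^d$. As before, $g=c$ on all but a fraction $15/n$ of the pairs.

Apply Lemma~\ref{lem:petals} with $p=\lceil64(\varepsilon t)^{-1/2}\rceil$. The score is at least $1-3840/(np^2)>1-\varepsilon$, and at most $1+16p$ distinct classes are used. For large $t$, there are at most $3t$ classes in all. The areas differ by the factor $2^d\le4$. Finally, a set $X$ of size $D$ satisfies $|X\cap Q|\le\sqrt{|X||Q|/2}$, and $J(Q^d,C)\le2^{-d}$ for every other class $C$. So the separation and the bound $J\le1/2$ still hold.
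\end{proof}

In Theorem~\ref{th:upper} the gold standard may depend on $\varepsilon$. We now fix an arbitrary gold standard $\cC$, with no assumption of balance or separation, and allow only the scalings of condition B.3. Given candidates $\cG_k$ for $\cC^{(k)}$, we call a class $C$ \emph{approached} if
$$\limsup_{k\to\infty}\ \max_{G\in\cG_k}J(G,C^{(k)})=1 .$$
We call $\cC$ \emph{two-sided} if no two classes have the same object set and no two have the same feature set.

\begin{theorem}\label{th:limit}
Let $\cC$ have $t$ classes, let $F_1(\cG_k,\cC^{(k)})\to1$, and let $r$ be the number of approached classes. Then $r\ge\log_2(t+1)$. If $\cC$ is two-sided, then $t\le r\,2^{\sqrt{2r}}$, and hence $r\ge(\frac12-o(1))\log_2^2t$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $V$ be the span of the indicator vectors of the approached classes. We first show that $\one_C\in V$ for every class. Otherwise, the number $\alpha=\sum_C\operatorname{dist}(\one_C,V)^2/(st)$ lies in $(0,1]$, where $s$ is the largest area. Scaling changes neither $\alpha$ nor the ratio $\beta$ of the largest to the smallest area. Let $\gamma=\alpha/(16\beta^2)$. Fix $\eta\le\gamma^2$ so small that, for large $k$, only approached classes are $(1-\eta)$-recovered. Then Eq.~\ref{eq:far} holds for large $k$. Lemma~\ref{lem:span} gives $\varepsilon t^3\ge\gamma\eta^2/128$ for arbitrarily small $\varepsilon$, a contradiction.

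Since $\dim V\le r$, there are at most $r$ micro-objects whose coordinates determine the vectors of $V$. So $V$ contains at most $2^r-1$ non-zero vectors with entries in $\{0,1\}$, which proves the first bound. Moreover, every class contains one of these micro-objects. Hence one of them, say $(o_0,f_0)$, lies in at least $t/r$ classes.

For the second bound it now suffices to prove the following claim, in which logarithms are in base $2$: any family $\cK$ of $n\ge1$ classes containing $(o_0,f_0)$ has indicator vectors of rank at least $\frac12\log^2n$. We use induction, the case $n=1$ being trivial.

For $n\ge2$, choose an object $o$ that belongs to some, but not all, of the object sets in $\cK$. This splits $\cK$ into two parts. Let $\cS$ be the smaller one, of size $m\le n/2$. Consider the linear map that sends a matrix in $\mathbb{R}^{O\times F}$ to its row $o$ if the members of $\cS$ contain $o$, and to its row $o_0$ minus its row $o$ otherwise. It sends $\one_C$ to $\one_{\mathring C}$ for $C\in\cS$, and to $0$ for $C\in\cK\setminus\cS$. Therefore
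$$\operatorname{rank}\cK\ge\operatorname{rank}(\cK\setminus\cS)+\operatorname{rank}\{\one_{\mathring C}:C\in\cS\}.$$
The $m$ vectors $\one_{\mathring C}$ are distinct, and all equal $1$ at $f_0$. Choosing determining coordinates that include $f_0$ shows that their rank is at least $1+\log m$. It remains to observe that
$$\tfrac12\log^2n-\tfrac12\log^2(n-m)\le\log n\cdot\log\frac{n}{n-m}\le\frac{2m}{n}\log n\le\log(2m).$$
The second step uses $-\log(1-x)\le2x$ on $[0,\frac12]$. The third holds unless $(n,m)=(3,1)$, because $(\log x)/x$ decreases for $x\ge3$ and takes the same value at $2$ and $4$. For $(n,m)=(3,1)$, the leftmost expression is less than $1=\log(2m)$. This completes the induction.
\end{proof}

\begin{theorem}\label{th:sharp}
Both bounds of Theorem~\ref{th:limit} are sharp. For infinitely many $t$ there is an example with $r=\log_2(t+1)$. For infinitely many $t$ there is a two-sided example with $r\le\frac12\big(1+\log_2(t+1)\big)^2$.
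\end{theorem}

\begin{proof}
Let $D=n-1$, and let $\cC$ consist of the $t=2^D-1$ biclusters $X^d$ with $\emptyset\ne X\subseteq\{1,\ldots,D\}$. For $d=1$, let $\cL$ be the simplex code of length $D$. For $d=2$, let $\cL$ be the code of length $D$ in C.3, and note that $\cC$ is two-sided. In both cases $|\cL|$ divides $2^D$. Let $\cM$ contain $2^D/|\cL|$ copies of $X^d$ for the support $X$ of each non-zero word of $\cL$.

A pair of micro-objects involves $e$ distinct coordinates, where $1\le e\le2d$. Since $\cL$ has strength $2d$, we get $g=2^{D-e}=c$. Hence $F_1(\cM,\cC)=1$. The candidates of Lemma~\ref{lem:copies} approach exactly the classes that occur in $\cM$. There are $D$ of these for $d=1$, and at most $(D+1)^2/2$ for $d=2$.
\end{proof}

For instance, $n=16$ gives a two-sided gold standard with $32767$ classes, on which the score tends to $1$ while at most $128$ classes are approached.

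Scaling preserves balance and separation. Theorems~\ref{th:lower} and~\ref{th:upper} therefore establish the first two rows of Table~\ref{tab:main} for all fixed $\delta\le1/4$ and $1/2<\theta<1$, uniformly in $0<\varepsilon\le1-\theta$. The last row follows from Eq.~\ref{eq:one} and the example after it.

\section{Conclusions}
\label{sec:conclusion}

We have determined how far the Perfect match property of MOCICE-BCubed F$_1$ can be made quantitative. For separated classes of equal area, the number of certified classes grows like $\varepsilon^{-1/3}$ until it reaches a ceiling. That ceiling has order $\log t$ for traditional clusterings, and order $\log^2t$ for biclusterings separated in both spaces. The multisets that attain it have exactly the pair counts of the gold standard and a perfect Cluster Identity Index, so they do not exploit the particular way in which these quantities are combined. When classes overlap heavily, a high score should be reported together with a measure that checks each class directly.

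Our examples use candidates with many nearly equal biclusters, and gold standards in which a micro-object may lie in a constant fraction of the classes. We have not determined the best guarantee as a function of the maximum overlap. We have also not located the transition between the first two rows of Table~\ref{tab:main} as the ratio of areas grows from $1$ to $4$.

\end{document}
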